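# What deep neural networks learn when every weight carries a sparsity penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The practical existence theorem of Adcock and Dexter shows that a deep neural network (DNN) with hand-built hidden layers and an $\ell^1$ penalty on its output layer learns analytic functions at an exponential rate. We ask what happens when all layers are trained and all weights are penalized. We study ReLU networks of fixed depth with an $\ell^p$ penalty, $0<p<2$. First, we show that this method is at most second order: from $m$ samples, no smooth nonaffine function is learned faster than $m^{-2}$. For $p=1$ and Monte Carlo samples in $d$ dimensions, smooth nonaffine ridge functions are learned no faster than $m^{-1-1/d}$, and one hidden layer attains this rate, up to logarithms. Our main result covers every bounded target. It determines the size of the least-penalty interpolant, and bounds its error from both sides, up to powers of $d\,m^{1/d}$. The error is naturally measured in $L^q$ with $q=2p/(4-p)$. For the halfspace function, the resulting mean squared error has exponent $(4-p)/(4+p)+O(1/d)$, although a network with two nodes attains exponent $1$.

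## 1. Introduction

Approximation theory provides DNNs with excellent convergence rates for many classes of functions. Adcock and Dexter [1] found that trained networks fall well short of these rates, both for analytic functions and for the indicator of a halfspace. They also proved that the gap can be closed for analytic functions [1, Thm. 5.5]. In that theorem the hidden layers emulate Legendre polynomials and are frozen, while the output layer is trained with a weighted $\ell^1$ penalty. Later practical existence theorems [2, 6] also rely on handcrafted layers. In the other direction, the gap has been proved for worst-case targets by sampling complexity arguments [8].

This leaves a simple question. *If one keeps the $\ell^1$ penalty, but applies it to all weights of an ordinary fully connected network, how well is a given function learned?*

### 1.1. Challenges

**(i) Sample complexity.** Let $G$ be the product of the entrywise $\ell^p$ norms of the weight matrices. Width-independent Rademacher bounds [7, 14] lead to errors of order $Gm^{-1/2}$ for all $p\le2$, so the rate does not reflect sparsity. See [13] for recent bounds of this type. Other covering arguments count parameters [15], or discard small terms in a sum of parallel networks [21]. Discarding terms yields the rate $Gm^{-(2/p-1)}$. Neither rate is sharp for our problem.

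**(ii) Lower bounds.** A minimax bound says nothing about a particular target. For that, one must show that the penalty prefers an inaccurate network. Results of this kind are known for maximum $\ell^1$-margin linear classifiers [18] and for shallow networks on parity data [3]. Direct and inverse theorems for shallow minimum-norm interpolation appear in [10]. These problems are convex. For nonconvex $\ell^p$ penalties on shallow networks, [12] studies the sparsity of minimizers.

**(iii) Exact fitting.** To compare against a minimizer, one needs an interpolant with small penalty. The networks of Bubeck, Eldan, Lee and Mikulincer [5] have nearly optimal size and total weight, but they fit the data only approximately.

### 1.2. Contributions

**1.** We prove a second-order barrier for smooth functions, valid for arbitrary sample points (Theorem 3.1).

**2.** We find the exact exponent for smooth ridge functions, in every dimension for one hidden layer and at every depth in one dimension. In all other cases we locate it within $3/(2d)$ (Theorem 3.2).

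**3.** We give a practical existence theorem for fully trained networks, with a converse, for every bounded target (Theorem 3.3). It rests on two matching estimates. The two gains in (i) multiply, giving $Gm^{-(2/p-1/2)}$ at every fixed depth and any width. Conversely, any vector $e$ of sample values can be interpolated with $G$ of order $\|e\|_q$, up to powers of $d\,m^{1/d}$.

The second estimate is a nonconvex analogue of the quotient property of compressed sensing [20]. The exponent $2/p-1/2$ is familiar from the entropy numbers of the embedding $\ell^{p/2}\to\ell^2$.

### 1.3. Conclusions

**1.** At fixed depth, penalizing every weight rules out exponential convergence, even with unlimited width and exact optimization.

**2.** The expressivity results that transfer to training are those that bound the error in terms of the product of layer norms.

**3.** In high dimensions, no fixed $p$ closes the gap for the halfspace function. It is cheaper to smear the jump and fit the nearby samples individually than to resolve it.

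### 1.4. Outlook

Our results concern near-global minimizers, and we do not analyze a particular optimizer. Apart from the halfspace example, the upper bounds are in $L^q$ with $q<2$. The lower bounds also hold in $L^2$. The general theorem fixes exponents exactly when $d\to\infty$ with $d=m^{o(1)}$, and within $O(1/d)$ for fixed $d$.

### 1.5. Outline

We set up the problem in §2 and state the results in §3. Open problems are in §4 and proofs are in Appendix A.

## 2. Framework

### 2.1. Problem formulation

Let $\mathcal U=(-1,1)^d$ carry the uniform probability measure $\varrho$. We observe a bounded Borel function $f$ at points $x_1,\dots,x_m$, where $m\ge\max\{d,3\}$. Except in Theorem 3.1, the points are drawn independently from $\varrho$. Fix $0<p<2$ and set
$$
r=\frac p2,\qquad \gamma=\frac2p-1,\qquad \frac1q=\gamma+\frac12 .
$$
For $p=1$ these are $r=1/2$, $\gamma=1$ and $q=2/3$. We write $A\lessapprox B$ for $A\le C(\log m)^CB$, and $[u]$ for $u$ clipped to $[0,1]$.

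### 2.2. Deep learning

Let $\sigma(u)=\max\{u,0\}$. A network with $D\ge2$ weight matrices is a map
$$
\Phi(x)=W_D\,\sigma\bigl(\cdots\sigma(W_1x+b_1)\cdots\bigr)+b_D\in\mathbb R .
$$
We identify it with its parameters. The DNNs of [1] are those with $D\ge3$. Let $\mathcal N$ consist of the networks with $D$ weight matrices and hidden widths at most $N\in\mathbb N\cup\{\infty\}$. Define
$$
\mathcal L(\Phi)=\frac1m\sum_{i=1}^m|\Phi(x_i)-f(x_i)|^2,\qquad \mathcal J(\Phi)=\sum_{l=1}^D\|W_l\|_p^p ,
$$
where $\|\cdot\|_p$ is entrywise. Biases are not penalized.

**Definition 2.1.** A network $\Phi\in\mathcal N$ is *trained with parameter $\lambda>0$* if $\mathcal L(\Phi)+\lambda\mathcal J(\Phi)$ is at most twice its infimum over $\mathcal N$. It is *trained with $\lambda=0$* if it interpolates the data and $\mathcal J(\Phi)$ is at most twice the infimum over interpolants in $\mathcal N$.

This includes every global minimizer. The parameter $\lambda$ may depend on the data. All results also hold if $\mathcal L$ is replaced by $\mathcal L^{1/2}$ in the objective, as in [1].

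### 2.3. The gain of a network

Define the *gain* of a network, and the least gain of an interpolant, by
$$
G(\Phi)=\prod_{l=1}^D\|W_l\|_p,\qquad G_m=\inf\{G(\Phi):\Phi\in\mathcal N,\ \mathcal L(\Phi)=0\}.
$$
The AM–GM inequality gives $\mathcal J\ge DG^{p/D}$. By homogeneity of $\sigma$, any network can be balanced so that equality holds, without changing the function or the gain. Comparison with a balanced interpolant shows that every trained network satisfies
$$
G(\Phi)\le2^{D/p}G_m,\qquad \mathcal L(\Phi)\le2\lambda DG_m^{p/D}. \tag{2.1}
$$

## 3. Theoretical insights

### 3.1. A second-order barrier

**Theorem 3.1.** *Let $f\in C^2(\mathcal U)\cap H^{(d+3)/2}(\mathcal U)$ be nonaffine. There is $c>0$, depending only on $f$, $d$ and $p$, with the following property. For any $m$ sample points, any $D\ge2$, any $N\ge m$ and any $\lambda\ge0$, every trained network satisfies*
$$
\varrho\bigl(|f-\Phi|\ge c^Dm^{-2}\bigr)\ge c .
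$$

This applies to every nonaffine function satisfying the holomorphy assumption of [1]. The obstruction lies in the penalty, since for $N=\infty$ the class $\mathcal N$ approximates $f$ arbitrarily well. The factor $c^D$ leaves room for exponential convergence when the depth grows like a power of $m$, as it does in [1, Thm. 5.5].

### 3.2. Exact rates for smooth ridge functions

Set
$$
\beta=\frac{4-p+3p/d}{2+p},\qquad \frac1{q_d}=\frac1q+\frac3{2d}.
$$

**Theorem 3.2.** *Fix $d\ge1$ and $D\ge2$. Let $f(x)=g(a\cdot x)$, where $\|a\|_1=1$ and $g\in C^2[-1,1]$ is nonaffine, and let $N\ge2m$. The following hold with probability at least $1-C/\log m$, with constants depending only on $f,d,p,D$.*

1. *For every $\lambda\ge0$, every trained network satisfies $\varrho\bigl(|f-\Phi|\ge c\,m^{-\beta}(\log m)^{-C}\bigr)\ge c$.*
2. *If $D=2$ or $d=1$, every network trained with $\lambda=0$ satisfies $\|f-\Phi\|_{L^{q_d}}\lessapprox m^{-\beta}$.*
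3. *For all $D$ and $d$, every network trained with $\lambda=0$ satisfies $\|f-\Phi\|_{L^q}\lessapprox m^{-\beta+3/(2d)}$.*

For the $\ell^1$ penalty, $\beta=1+1/d$. For $d=1$ we have $\beta=2$ for every $p$. Hence the exponent in Theorem 3.1 is sharp, and it is the exact exponent for the smooth univariate test functions of [1].

### 3.3. A practical existence theorem and its converse

For a general target, define
$$
E(R)=\inf\{\|f-\Psi\|_{L^q}:\Psi\in\mathcal N,\ G(\Psi)\le R\},\qquad R_m=\inf\{R\ge1:E(R)\le Rm^{-1/q}\}.
$$
These quantities do not involve the samples. Put $\Gamma=d\,m^{1/d}$, and note that $\Gamma\ge d+\log m$. Our main result is the following.

**Theorem 3.3.** *Let $D\ge3$. There is $C$, depending only on $p$ and $D$, with the following property. Let $|f|\le1$, $N\ge m^C$ and $\Lambda=\Gamma^C$. With probability at least $1-C/m$,*
$$
\Lambda^{-1}R_m\le1+G_m\le\Lambda R_m , \tag{3.1}
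$$
*and every trained network, for every $\lambda\ge0$, satisfies*
$$
E(\Lambda R_m)\le\|f-\Phi\|_{L^q}\le\Lambda\bigl(R_mm^{-1/q}+\mathcal L(\Phi)^{1/2}\bigr). \tag{3.2}
$$

By (2.1), the last term is negligible for small $\lambda$. If $R_m>1$, then $R_mm^{-1/q}\le E(R_m/2)$, so the error lies between two values of $E$, up to the factor $\Lambda$. In particular, suppose that $E(R)\asymp R^{-a}$. Then least-penalty interpolation has error
$$
m^{-a/(q(1+a))}
$$
up to powers of $\Gamma$, and no choice of $\lambda$ does better. The procedure uses no information about $f$ beyond its samples.

### 3.4. The halfspace function

**Corollary 3.4.** *Let $f=\mathbf 1_{\{x_1+\dots+x_d\ge0\}}$ and $\alpha=(4-p)/(4+p)$. In the setting of Theorem 3.3, after enlarging $C$, every trained network satisfies*
$$
\|f-\Phi\|_{L^2}^2\ge\|f-[\Phi]\|_{L^2}^2\ge\Lambda^{-1}m^{-\alpha}.
$$
*If $\lambda=0$, then also $\|f-[\Phi]\|_{L^2}^2\le\Lambda m^{-\alpha}$.*

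For comparison, any interpolant of the form $[w\cdot x+b]$ has mean squared error $O(d\log m/m)$ with high probability, by the VC bound. Such an interpolant needs two nodes. The $\ell^1$ penalty gives $\alpha=3/5$ instead, at every depth $D\ge3$. As $p\to2$ the exponent tends to $1/3$, the value found for linear classifiers in [18].

## 4. Conclusions

A sparsity penalty on all weights yields a single procedure that handles both smooth and discontinuous targets. At fixed depth, however, it converges only algebraically for nonaffine analytic functions, and it is suboptimal for a high-dimensional halfspace. Three problems remain open: the exact exponents for $D\ge3$ in a fixed dimension $d\ge2$, sharp $L^2$ rates for smooth targets, and whether an algebraic barrier persists at unbounded depth.

## Appendix A. Proofs

Constants depend only on $p$ and $D$, except in the proofs of Theorems 3.1 and 3.2, where they have the dependence stated there. Let $\mathcal K$ be the uniform closure on $\mathcal U$ of the absolutely convex hull of the *atoms*
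$$
\sigma(w\cdot x+b),\qquad \|w\|_1\le1,\quad |b|\le1 .
$$
Besides standard concentration inequalities and the contraction principle [9], we use four known results. The second and third are rescaled from the ball to the cube.

**(F1)** [17, Thm. 1]. Let $\mathcal H$ be a class of functions $\mathcal U\to[-1,1]$. With independent random signs $\epsilon_i$, let $\mathcal R=\sup_{y_1,\dots,y_m}\mathbb E\sup_{h\in\mathcal H}|m^{-1}\sum_i\epsilon_ih(y_i)|$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy
$$
\|h\|_{L^2}^2\le\frac2m\sum_ih(x_i)^2+C\Bigl(\mathcal R^2\log^3m+\frac{\log(1/\delta)}m\Bigr).
$$

**(F2)** [11]. Every $u\in H^{(d+3)/2}(\mathcal U)$ lies in $C_d\|u\|_{H^{(d+3)/2}}\,\mathcal K$.

**(F3)** [16]. Every $u\in\mathcal K$ is within $C_dk^{-1/2-3/(2d)}$, uniformly on $\mathcal U$, of a network with one hidden layer of width $k$.

**(F4)** [4]. Networks with one hidden layer of width $k$ have pseudo-dimension at most $C_dk\log(2k)$. In a set system of VC dimension $v\ge1$, with probability at least $1-\delta$, every set containing no sample has measure at most $C(v\log m+\log(1/\delta))/m$.

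### A.1. Building networks

**Lemma A.1.**

1. *A sum of networks $\Phi_j$ of equal depth is a network with $G^{p/D}\le\sum_jG(\Phi_j)^{p/D}$. Its width is at most the sum of their widths.*
2. *The depth can be increased without changing the gain or the function on $\mathcal U$.*
3. *Passing from $\Phi$ to $[\Phi]$ adds one layer and multiplies the gain by $4^{1/p}$.*
4. *A combination of $k$ atoms with coefficients $c$ is a network with $D=2$ and $G\le d^{1/p}\|c\|_r\le d^{1/p}k^\gamma\|c\|_1$.*

*Proof.* For 1, balance the networks and place them side by side. For 2, append a single node with outgoing weight one and a large bias, and subtract that bias at the output. For 3, use $[u]=\sigma(u)-\sigma(u-1)$. For 4, put the factor $|c_j|^{1/2}$ on both the input and the output of atom $j$, and apply Hölder's inequality. ∎

**Lemma A.2.** *Let $u\in V\mathcal K$, and fix any $m$ points.*

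1. *Some network with $D=2$, width at most $m$ and gain at most $d^{1/p}Vm^\gamma$ agrees with $u$ at these points.*
2. *If $V\ge1$, some network with $D=2$, width at most $m$ and gain at most $Cd^{1/p}V(V^2\log m)^\gamma$ is within $1/8$ of $u$ at these points.*

*Proof.* The sample vectors of the atoms form a compact subset of $\mathbb R^m$. So the sample vector of $u$ is a finite combination of them with $\|c\|_1\le V$. Linear dependences can be eliminated without increasing $\|c\|_1$, which leaves at most $m$ atoms. Lemma A.1(4) gives part 1.

For part 2, use Maurey's sampling argument. Draw $k=\lceil CV^2\log m\rceil$ of these atoms independently with probabilities $|c_j|/\|c\|_1$, and give each the coefficient $\operatorname{sign}(c_j)\|c\|_1/k$. Atoms are bounded by $2$. By Hoeffding's inequality, the error is at most $1/8$ at all $m$ points with positive probability. ∎

A *path* $\pi=(j_0,\dots,j_D)$ selects one node in each layer, from input to output. Its weight is $w_\pi=\prod_l|W_l(j_l,j_{l-1})|$. For $v\in\mathbb R^d$,
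$$
\sum_\pi\bigl(w_\pi|v_{j_0}|\bigr)^r\le\bigl(G(\Phi)\|v\|_p\bigr)^r. \tag{A.1}
$$
Indeed, the left side is the product of the matrices with entries $|W_l(j,i)|^r$, applied to the vector $(|v_j|^r)_j$. These matrices have Frobenius norms $\|W_l\|_p^r$, and the vector has Euclidean norm $\|v\|_p^r$.

We also use Stechkin's inequality: deleting the $K$ largest entries of a vector $c$ leaves a vector of $\ell^1$ norm at most $K^{-\gamma}\|c\|_r$.

### A.2. Proof of Theorem 3.1

For a continuous piecewise affine function $h$ on $[-1,1]$, extend $h'$ by zero to $\mathbb R$ and put
$$
\nu(h)=\sum_{t\in[-1,1]}|h'(t+)-h'(t-)|^r .
$$
The next lemma is a weighted version of the count of linear pieces in [19].

**Lemma A.3.** *For any $y,v\in\mathbb R^d$, the function $h(t)=\Phi(y+tv)$ satisfies $\nu(h)\le4^D(G(\Phi)\|v\|_p)^r$.*

*Proof.* Since $r<1$, we have $\nu(b+\sum c_jh_j)\le\sum|c_j|^r\nu(h_j)$. We claim that $\nu(\sigma\circ h)\le4\nu(h)$ for every $h$. As $\sigma\circ h=h-\min\{h,0\}$, it suffices to show that $\nu(\min\{h,0\})\le3\nu(h)$.

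Consider a maximal interval on which $h<0$, with endpoints $a<b$. It contributes at most its interior jumps and the two terms $|h'(a+)|^r$ and $|h'(b-)|^r$. If both endpoints lie in $(-1,1)$, then $h'(a+)<0<h'(b-)$, so each of these slopes is bounded in modulus by the sum of the absolute interior jumps. If an endpoint is $\pm1$, the same holds once the jump there is included. Summing over the intervals proves the claim.

The input $t\mapsto y_j+tv_j$ has $\nu=2|v_j|^r$. Induction over the layers and (A.1) finish the proof. ∎

**Lemma A.4.** *If $f\in C^2(\mathcal U)$ is nonaffine, there is $c=c(f,d,p)>0$ such that every network satisfies*
$$
\varrho\bigl(|f-\Phi|\ge c^D(1+G(\Phi))^{-2/\gamma}\bigr)\ge c .
$$

*Proof.* First let $g''\ge1$ on $[-1,1]$ and $\nu(h)\le B^r$. Divide $[-1,1]$ into $n$ intervals of length $\delta=2/n$. Call an interval *good* if the absolute jumps of $h'$ in its interior sum to at most $\delta/6$. Every other interval contributes at least $(3n)^{-r}$ to $\nu(h)$. For $n=\lceil C_p(1+B)^{1/\gamma}\rceil$, at least half the intervals are therefore good.

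Let $t$ lie in the first third of a good interval. Take the second difference at the points $t$, $t+\delta/3$, $t+2\delta/3$. For $g$ it is at least $\delta^2/9$, and for $h$ its modulus is at most $\delta^2/18$. Hence $|g-h|\ge\delta^2/72$ at one of the three points. It follows that $|g-h|\ge1/(18n^2)$ on at least one sixth of $[-1,1]$.

Since $f$ is nonaffine, $\mathcal U$ contains a cylinder of positive measure, made of parallel segments $\{y+tv:|t|\le1\}$, on which $\partial_v^2f$ has constant sign and is bounded away from zero. Multiply $f$ and $\Phi$ by a suitable constant and apply the above on each segment, with $B$ from Lemma A.3. Fubini's theorem gives the result. ∎

*Proof of Theorem 3.1.* By (F2), Lemma A.2(1) and Lemma A.1(2), we have $G_m\le Cm^\gamma$ with $C$ independent of $D$. Now combine (2.1) with Lemma A.4. ∎

### A.3. Pruning and generalization

Put $\phi_\tau(u)=\sigma(\tau+u)-\sigma(\tau)$. This function vanishes at $u=0$ and is $1$-Lipschitz in each of $u$ and $\tau$. Subtract from every node its value at $x=0$, and rescale the layers. A network of gain at most $R$ then takes the form
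$$
\Phi=\Phi(0)+Rh_D,\qquad h_1=W_1x,\qquad h_{l+1}=W_{l+1}\phi_{\tau_l}(h_l),\qquad \|W_l\|_p\le1,
$$
where $\tau_l$ is a vector of thresholds and $\phi$ acts componentwise. Let $M_l=|W_l|\cdots|W_1|\mathbf 1$. On $\mathcal U$ we have $|h_l|\le M_l\le\sqrt d$ componentwise.

To *prune to $K$ paths*, keep the entries lying on the $K$ heaviest paths and set the others to zero. Round the kept entries toward zero to multiples of $\eta\ge0$, where $\eta=0$ means no rounding. Call the new matrices $U_l$. Define $h_l^0$ and $M_l^0$ from them, using the same thresholds. Then $|W_l|=|U_l|+|W_l-U_l|$ and
$$
h_{l+1}-h_{l+1}^0=U_{l+1}\bigl(\phi_{\tau_l}(h_l)-\phi_{\tau_l}(h_l^0)\bigr)+(W_{l+1}-U_{l+1})\phi_{\tau_l}(h_l). \tag{A.2}
$$
By induction, $|h_l-h_l^0|\le M_l-M_l^0$. The number $M_D-M_D^0$ is the total path weight lost. By (A.1) with $v=\mathbf 1$ and Stechkin's inequality,
$$
|h_D-h_D^0|\le M_D-M_D^0\le d^{1/p}K^{-\gamma}+DK\eta . \tag{A.3}
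$$
The pruned network has width at most $K$ and gain at most $R$.

**Proposition A.5.** *Let $|f|\le1$ and fix $C_1>0$. With probability at least $1-C/m$, every network of any width with $G(\Phi)\le m^{C_1}$ satisfies*
$$
\|f-\Phi\|_{L^q}\lessapprox\mathcal L(\Phi)^{1/2}+d^{1/p}\bigl(1+G(\Phi)\bigr)m^{-1/q}.
$$
*The constants depend only on $p$, $D$ and $C_1$.*

*Proof.* Fix $1\le R\le2m^{C_1}$ and put $P=d^{1/p}R$. Fix $t\in[m^{-1/q},5P]$ and put $K=\lceil(P/t)^q\rceil$. We show that, with probability at least $1-m^{-3}$, all networks of gain at most $R$ satisfy
$$
\varrho(|f-\Phi|\ge t)\le2t^{-q}\mathcal L(\Phi)^{q/2}+\frac{CK\log^4m}m . \tag{A.4}
$$
We may assume that $K\le m$. Let $e_\Phi$ be $(\Phi-f)/t$ clipped to $[-1,1]$.

*Step 1: finitely many pruned networks.* Prune to $K$ paths with $\eta=m^{-C_2}$, where $C_2$ is a large constant. Reorder the nodes so that the kept paths use only the first $K$ nodes of each hidden layer.

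Clipping all thresholds to $[-\sqrt d,\sqrt d]$ does not change $\Phi$. Clipping $\Phi(0)$ to modulus at most $R\sqrt d+1+t$ does not change $e_\Phi$. Now round $\Phi(0)$, and the thresholds of the first $K$ nodes of each layer, to multiples of $\eta$. This changes $\Phi$ by at most $(RD\sqrt K+1)\eta$, and hence changes $e_\Phi$ by at most $1/m$. It therefore suffices to treat rounded networks.

Each $U_l$ has at most $K$ nonzero entries, so at most $\exp(CK\log m)$ pruned networks occur. Fix one of them. Let $\mathcal H$ be the class of all $e_\Phi$ for which $\Phi$ has this pruning.

*Step 2: the discarded part.* Fix points $y_1,\dots,y_m\in\mathcal U$ and identify functions with their vectors of values. Let $\mathcal O$ consist of all vectors $a\,h^0_{l,j}+b$, where $a,b\in\mathbb R$ and $(l,j)$ is a node. At most $DK+1$ distinct functions $h_{l,j}^0$ occur. Define subsets of $[-1,1]^m$ by
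$$
\mathcal G_1=\{w\cdot x:\|w\|_1\le1\},\qquad \mathcal G_{l+1}=\operatorname{absconv}\{\phi_o(g):o\in\mathcal O,\ g\in\mathcal G_l\}.
$$
For $c>0$ we have the identity
$$
\phi_\tau(h^0+cg)-\phi_\tau(h^0)=c\,\phi_{(\tau+h^0)/c}(g).
$$
Apply it with $h^0=0$ and with $h^0=h^0_{l,j}$, and use (A.2). Induction gives
$$
h_{l,j}\in M_l(j)\,\mathcal G_l,\qquad h_{l,j}-h^0_{l,j}\in\bigl(M_l(j)-M^0_l(j)\bigr)\mathcal G_l . \tag{A.5}
$$

*Step 3: its Rademacher complexity.* Write $\operatorname{Rad}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}m^{-1}\sum_i\epsilon_ig_i$. Then $\operatorname{Rad}(\mathcal G_1)\le C\sqrt{\log m/m}$. We peel off one layer at a time, as in [7, 14], but must account for the offsets $o$.

For $g\in[-1,1]^m$, the vector $\phi_o(g)$ depends only on $o$ clipped to $[-1,1]^m$. For a fixed node, the lines $a\,h^0_{l,j}(y_i)+b=k/m$, with $i\le m$ and integers $|k|\le m$, divide the $(a,b)$-plane into $O(m^4)$ faces. So the clipped offsets have a $1/m$-net of size $m^C$ in the maximum norm.

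For each offset in the net and each sign, contraction gives $\operatorname{Rad}(\pm\phi_o(\mathcal G_l))\le\operatorname{Rad}(\mathcal G_l)$. By bounded differences, each of the corresponding suprema is subgaussian about its mean with variance proxy $C/m$. Taking the maximum over the net yields
$$
\operatorname{Rad}(\mathcal G_{l+1})\le\operatorname{Rad}(\mathcal G_l)+C\sqrt{\log m/m}.
$$
Hence $\operatorname{Rad}(\mathcal G_D)\le C\sqrt{\log m/m}$.

By (A.3), (A.5) and one more contraction, the complexity $\mathcal R$ of $\mathcal H$ satisfies
$$
\mathcal R\le\frac1{\sqrt m}+C\,\frac Pt\,K^{-\gamma}\sqrt{\frac{\log m}m}\le C\sqrt{\frac{K\log m}m}.
$$
The first term accounts for the fixed pruned network. The last step uses $P/t\le K^{\gamma+1/2}$.

Apply (F1) with $\delta=m^{-3}\exp(-CK\log m)$ and take a union bound over pruned networks. This proves (A.4), because
$$
\mathbf 1_{\{|f-\Phi|\ge t\}}\le e_\Phi^2\le t^{-q}|f-\Phi|^q .
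$$

*Step 4: summation.* There are $O(\log^2m)$ dyadic pairs $(R,t)$, so (A.4) holds for all of them with probability at least $1-C/m$. Given $\Phi$, take the least dyadic $R\ge\max\{1,G(\Phi)\}$. The oscillation of $\Phi$ on $\mathcal U$ is at most $2P$, so
$$
\|f-\Phi\|_{L^\infty}\le\mathcal L(\Phi)^{1/2}+4P .
$$
If $\mathcal L(\Phi)^{1/2}>P$, we are done. Otherwise, multiply (A.4) by $t^q$ and sum over dyadic $t\in[m^{-1/q},5P]$. Since $t^qK\le CP^q$, we obtain $\|f-\Phi\|_{L^q}^q\lessapprox\mathcal L(\Phi)^{q/2}+P^q/m$. ∎

### A.4. Proof of Theorem 3.2

Let $n=\lceil m^{\beta/2}\rceil$. Then $n\le m$ and $n^{\gamma+2}\asymp m^{1/q_d}$. We first prove that
$$
G_m\lessapprox n^\gamma . \tag{A.6}
$$
For $F\in C^2[-1,1]$ and $\|w\|_1\le1$, Taylor's formula gives
$$
F(w\cdot x)=F(-1)+F'(-1)\,\sigma(w\cdot x+1)+\int_{-1}^1F''(b)\,\sigma(w\cdot x-b)\,\mathrm db\ \in\ C\|F\|_{C^2}\,\mathcal K. \tag{A.7}
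$$
If $d=1$, then $n=m$, and (A.6) follows from (A.7) and Lemma A.2(1).

Let $d\ge2$. The linear spline of $g$ on $n$ equal intervals gives a network $\Psi$ of width $n$ and gain at most $Cn^\gamma$. Its residuals $e_i=f(x_i)-\Psi(x_i)$ satisfy $|e_i|\le Cn^{-2}$. We interpolate them by a smooth function.

Put $s=(m\log m)^{-1/d}$ and $I_i=\{j\ne i:|x_j-x_i|<2s\}$. Choose a smooth $\psi$, supported in the unit ball, with $\psi(0)=1$. Define
$$
\psi_i(x)=\psi\Bigl(\frac{x-x_i}s\Bigr)\prod_{j\in I_i}\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2},\qquad u=\sum_ie_i\psi_i .
$$
Then $u(x_i)=e_i$. Let $A_i=\prod_{j\in I_i}(Cs/|x_i-x_j|)$. The product rule bounds the derivatives of $\psi_i$ of order $k\le d+3$ by $Cs^{-k}A_i$. A point in the support of $\psi_i$ lies in at most $1+|I_i|\le2^{|I_i|}$ supports, and this factor can be absorbed into $A_i$. By the Cauchy–Schwarz inequality,
$$
\|u\|_{H^k(\mathbb R^d)}^2\le Cn^{-4}s^{d-2k}\sum_iA_i^2
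$$
for $k=0$ and $k=d+3$. Interpolation extends this to $k=(d+3)/2$.

With probability at least $1-C/m$, all distances between samples exceed $m^{-2}$. In $A_i$, replace any factor arising from a smaller distance by $1$. Conditionally on $x_i$, the quantity $A_i^2$ is then a product of $m-1$ independent factors, each of mean at most
$$
1+C\int_{m^{-2}\le|z|<2s}\frac{s^2}{|z|^2}\,\mathrm dz\le1+Cs^d\log m=1+\frac Cm .
$$
By Markov's inequality, $\sum_iA_i^2\le m\log m$ with probability at least $1-C/\log m$. On this event,
$$
\|u\|_{H^{(d+3)/2}}\lessapprox n^{-2}m^{1/2+3/(2d)}.
$$
By (F2) and Lemma A.2(1), a network of width $m$ and gain $\lessapprox n^{-2}m^{1/q_d}\asymp n^\gamma$ interpolates the residuals. Adding $\Psi$ proves (A.6).

Part 1 now follows from (2.1) and Lemma A.4. Part 3 follows from Proposition A.5, applied after rescaling $f$, since $n^\gamma m^{-1/q}\asymp m^{-\beta+3/(2d)}$.

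For part 2, put $R=1+G(\Phi)$. On $\mathcal U$, the network $\Phi$ is a constant plus a combination of atoms with $\|c\|_r\le CR$. This follows from (A.1) if $D=2$, and from Lemma A.3 if $d=1$. Keep the $k$ largest terms and apply (F3) to the rest. By Stechkin's inequality, we obtain a network $\Phi_k$ with one hidden layer of width $2k$ such that
$$
\|\Phi-\Phi_k\|_{L^\infty}\le t_k:=CRk^{-1/q_d}.
$$
Since $\Phi$ interpolates, the set $\{|f-\Phi_k|>t_k\}$ contains no sample. For fixed $f$, sets of this form have VC dimension at most $Ck\log(2k)$. By (F4), with probability at least $1-1/m$,
$$
\varrho(|f-\Phi|>2t_k)\lessapprox k/m\qquad\text{for all }k\le m .
$$
Also $|f-\Phi|\le CR$ everywhere. Summing over dyadic $k$ gives $\|f-\Phi\|_{L^{q_d}}\lessapprox Rm^{-1/q_d}$. By (2.1) and (A.6), this is $\lessapprox m^{-\beta}$. ∎

### A.5. Interpolating arbitrary data

**Proposition A.6.** *Let $D\ge3$. With probability at least $1-1/m$, for every $e\in\mathbb R^m$ there is a network $\Phi$ of width at most $Cm\log m$ with*
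$$
\Phi(x_i)=e_i\quad(1\le i\le m),\qquad G(\Phi)\le\Gamma^C\|e\|_q .
$$

*Proof.* By a union bound over pairs, two properties hold with probability at least $1-1/m$. Distinct samples satisfy $\|x_i-x_j\|_\infty\ge\delta:=m^{-3/d}$, and their first coordinates differ by at least $m^{-3}$.

*Step 1: indicators.* Let $S\subset\{1,\dots,m\}$ be nonempty, and put $J=\lceil\log_2(8m)\rceil$. Let $a\in\mathbb R^d$ have independent coordinates, each a sum of $J$ independent uniform variables on $[-2/\delta,2/\delta]$. Then $\|a\|_1\le B:=2dJ/\delta\le\Gamma^C$. Moreover, for $\|z\|_\infty\ge\delta$,
$$
|\mathbb E\,\mathrm e^{\mathrm ia\cdot z}|=\prod_{k=1}^d\Bigl|\frac{\sin(2z_k/\delta)}{2z_k/\delta}\Bigr|^J\le\frac1{8m}.
$$
Set
$$
Z(a)=\sum_{j\in S}\mathrm e^{-\mathrm ia\cdot x_j},\qquad u(x)=\mathbb E\operatorname{Re}\bigl(Z(a)\,\mathrm e^{\mathrm ia\cdot x}\bigr).
$$
Then $|u(x_i)-\mathbf 1_S(i)|\le1/8$ for all $i$, and $\mathbb E|Z|^2=\sum_{i\in S}u(x_i)\le2|S|$. Apply (A.7) to cosines of frequency $B$, with $w=a/B$. This shows that $u\in CB^2|S|^{1/2}\,\mathcal K$.

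Lemma A.2(2) gives a network $h$ with $|h(x_i)-\mathbf 1_S(i)|\le1/4$ and gain at most $\Gamma^C|S|^{1/2+\gamma}$. Hence $\Phi_S=[2h-1/2]$ has three weight matrices and width at most $m$, and
$$
\Phi_S(x_i)=\mathbf 1_S(i),\qquad G(\Phi_S)\le\Gamma^C|S|^{1/q}.
$$
For empty $S$, take $\Phi_S=0$.

*Step 2: binary digits.* By homogeneity, assume that $\|e\|_q=1$. For $0\le j\le\lceil(4+\gamma)\log_2m\rceil$, let $S_j^\pm$ consist of the indices $i$ for which $\pm e_i>0$ and $2^{-j}$ occurs in the binary expansion of $|e_i|$. Then $|S_j^\pm|\le2^{jq}$. Consequently, each network $\pm2^{-j}\Phi_{S_j^\pm}$ has gain at most $\Gamma^C$.

The sum of these networks reproduces $e$ up to $m^{-4-\gamma}$ in each entry. Interpolate the remainder by a linear spline in the first coordinate. It uses at most $m$ atoms, with $\|c\|_1\le4m^{-\gamma}$, so its gain is at most $4d^{1/p}$. Finally, bring these $O(\log m)$ networks to depth $D$ and add them using Lemma A.1. ∎

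### A.6. Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Since $E\le1$, we have $R_m\le m^{1/q}$. By the definition of $R_m$, there is a network $\Psi$, independent of the samples, with
$$
G(\Psi)\le2R_m,\qquad \|f-\Psi\|_{L^q}\le2R_mm^{-1/q}.
$$
Prune $\Psi$ with $\eta=0$ and $K=\lceil(d^{1/p}m^{1/q})^{1/\gamma}\rceil$. By (A.3), its error remains at most $CR_mm^{-1/q}$, and its width is now at most a fixed power of $m$.

Let $e_i=f(x_i)-\Psi(x_i)$. The oscillation of $\Psi$ is at most $4\sqrt d\,R_m$. So the independent variables $|e_i|^q$ are bounded by $B=(C\sqrt d\,R_m)^q$, and their sum has mean at most $B$. Chernoff's bound gives $\|e\|_q^q\le CB\log m$ with probability at least $1-1/m$.

Add to $\Psi$ the interpolant of $e$ from Proposition A.6. The sum interpolates $f$, lies in $\mathcal N$ because $N\ge m^C$, and has gain at most $\Gamma^CR_m$. This proves the upper bound in (3.1).

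By (2.1), every trained network also has gain at most $\Gamma^CR_m$. The lower bound in (3.2) follows from the definition of $E$. This gain is at most a fixed power of $m$, so Proposition A.5 gives the upper bound in (3.2).

Finally, apply Proposition A.5 to an interpolant of gain at most $1+G_m$. It shows that $R=\Gamma^C(1+G_m)$ satisfies $E(R)\le Rm^{-1/q}$. Hence $R_m\le R$, which is the lower bound in (3.1). ∎

*Proof of Corollary 3.4.* In this proof, $x_1,\dots,x_d$ denote coordinates. Note that $\alpha=1/(1+q)$. The ramp $[m^\alpha(x_1+\dots+x_d)]$ has gain at most $Cd^{1/p}m^\alpha$. It differs from $f$ on a set of measure at most $m^{-\alpha}$, so its $L^q$ error is at most $m^{-\alpha/q}=m^\alpha m^{-1/q}$. Therefore $R_m\le Cd^{1/p}m^\alpha$. For $\lambda=0$, (3.2) now gives
$$
\|f-[\Phi]\|_{L^2}^2\le\|f-\Phi\|_{L^q}^q\le\Gamma^Cm^{-\alpha}.
$$

For the lower bound, the sum $x_2+\dots+x_d$ is symmetric and unimodal, with variance at most $d/3$. It therefore lies in $[-1/2,1/2]$ with probability at least $c/\sqrt d$. On each corresponding line in the $x_1$-direction, $f$ jumps at a point of $[-1/2,1/2]$.

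At that point, $[\Phi]$ is at distance at least $1/2$ from either $0$ or $1$. Since $[\Phi]$ is $G(\Phi)$-Lipschitz, we have $|f-[\Phi]|\ge1/4$ on an adjacent interval of length $1/(4+4G(\Phi))$. By (2.1) and (3.1),
$$
\|f-[\Phi]\|_{L^2}^2\ge\frac c{\sqrt d\,(1+G(\Phi))}\ge\Gamma^{-C}m^{-\alpha}. \qquad ∎
$$
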